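# A Short Proof of the Shift Invariance Bound for Max Pooling Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leterme, Polisano, Perrier and Alahari bounded the expected effect of an input shift on a subsampled Gabor-like convolution followed by max pooling. We derive their bound from three elementary lemmas: Parseval's identity on the output lattice, a pointwise bracketing of max pooling by the complex modulus, and a weighted average over phases. The argument needs neither Shannon's sampling theorem nor conditional expectations. It also lowers the constant in front of the frequency-dependent term from $2$ to $\sqrt2$. As a complement, we show that the oscillation hypothesis of the original theorem can be dropped at a cost of second order in the bandwidth.

## 1 Introduction

A convolution commutes with translations, but a subsampled convolution in general does not. The discrepancy is severe for oscillating kernels, such as those learned in the first layer of a convolutional neural network (CNN). Wavelet methods remove the oscillation with a complex modulus, whereas standard CNNs use real kernels followed by max pooling. The main theorem of Leterme et al. (2022a), hereafter LPPA, measures how much of the stability of the modulus is inherited by max pooling. This paper gives a simpler proof of that theorem.

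### 1.1 Motivation and Contributions

Theorem 3 of LPPA concerns the relative change $R_{X,u}$ of a max pooling feature map when a random image $X$ is shifted by $u$. It asserts that

$$\mathbb E[R_{X,u}]\le \alpha(\kappa u)+2\beta+2\gamma. \tag{1}$$

The three terms, defined in (5), (7) and (9), reflect the size of the shift, the width of the pooling window, and the gaps between the phases that the pooling grid can reach.

The original proof goes through sixteen intermediate statements. We replace them by three lemmas, each proved in a few lines.

| Statements in LPPA | Replaced by | Reason |
|---|---|---|
| Lemmas 1–4, Propositions 1–3, Corollary 1, Theorem 1 | Lemma 1 | The subsampled complex outputs are the Fourier coefficients of a single function, on which shifts act by multiplication. |
| Lemma 5, Propositions 4–5 | Lemma 2 | Max pooling is bounded above and below by one evaluation each. |
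| Propositions 6–7, Theorem 2, Lemma 6 | Lemma 3 | The normalized phase error is a convex combination, with weights independent of each phase. |

Lemma 2 also shows that the phase error has a fixed sign. The errors made on $X$ and on its translate therefore do not add up, and $2\gamma$ improves to $\sqrt2\,\gamma$. No result of LPPA is used in our proofs.

### 1.2 Related Work

#### 1.2.1 Stability of the Complex Modulus

The near invariance of wavelet moduli underlies scattering networks (Bruna and Mallat, 2013). Oyallon et al. (2018, Proposition 1) quantified it by comparing a shift with a phase rotation in the Fourier domain. Our Lemma 1 uses their multiplier, applied directly on the subsampled lattice.

#### 1.2.2 Stability of Max Pooling

Azulay and Weiss (2019) and Zhang (2019) documented the sensitivity of subsampled CNNs to shifts. The idea of comparing max pooling with a modulus is due to Waldspurger (2015, pp. 190–191). LPPA, the work closest to ours, turned it into a discrete probabilistic theorem, later applied to trained networks (Leterme et al., 2022b). We take from LPPA the model, the hypotheses, the use of two maximizers per window, and the division of the circle into arcs. Other stability results concern maxima over group orbits (Cahill et al., 2022) and individual pooled coefficients in a continuous setting (King et al., 2026).

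We know of no proof of (1) other than the original one.

### 1.3 Paper Outline

Fix a kernel $W\in l^2_{\mathbb C}(\mathbb Z^2)$, a subsampling factor $m\ge1$ and a grid half-size $q\ge1$, both integers. Let $P:=\{-q,\dots,q\}^2$. For an image $X\in l^2_{\mathbb R}(\mathbb Z^2)$, write $(X\star W)[k]:=\sum_j X[j]\,W[j-k]$. The operators $\mathbb R$Max and $\mathbb C$Mod are given, for $n\in\mathbb Z^2$, by

$$U^{\max}X[n]:=\max_{p\in P}\operatorname{Re}\,(X\star W)[2mn+mp],\qquad U^{\mathrm{mod}}X[n]:=\bigl|(X\star W)[2mn]\bigr|.$$

Section 2 treats $\mathbb C$Mod, Section 3 compares the two operators, and Section 4 proves the theorem. Section 5 is a complement and is not needed for (1). Routine computations are written out in Appendix A.

## 2 Stability of $\mathbb C$Mod Outputs

### 2.1 Notations

Let $\widehat X(\xi):=\sum_k X[k]\,e^{-i\langle\xi,k\rangle}$ for $\xi\in[-\pi,\pi]^2$. For $u\in\mathbb R^2$, the translate $\mathcal T_uX$ is obtained by shifting the sinc interpolant of $X$. Equivalently, it is the image with Fourier transform $e^{-i\langle\xi,u\rangle}\widehat X(\xi)$.

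Throughout the paper, $W$ is a *Gabor-like filter* with frequency $\theta$ and bandwidth $\kappa>0$, subject to the conditions of LPPA:

$$\operatorname{supp}\widehat W\subset B:=\theta+[-\kappa/2,\kappa/2]^2\subset[-\pi,\pi]^2,\qquad \kappa\le\pi/m. \tag{2}$$

Errors are measured relative to $S_X:=\|U^{\mathrm{mod}}X\|_2$. For such ratios to make sense, we consider images with $0<S_X<\infty$. Finite support is not required.

The *response* of the filter at $x\in\mathbb R^2$ is

$$C_X(x):=\int_B a_X(\xi)\,e^{-i\langle\xi,x\rangle}\,d\xi,\qquad a_X(\xi):=\frac{\widehat X(-\xi)\,\widehat W(\xi)}{4\pi^2}.$$

The function $a_X$ is integrable by the Cauchy–Schwarz inequality. Parseval's identity and the definition of $\mathcal T_u$ give, respectively,

$$C_X(k)=(X\star W)[k]\quad(k\in\mathbb Z^2),\qquad C_{\mathcal T_uX}(x)=C_X(x-u). \tag{3}$$

### 2.2 Shifts as Phase Rotations

If the response were a pure wave of frequency $\theta$, moving by $h$ would only rotate its phase. We measure the departure from this behavior by

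$$\Delta_hX[n]:=C_X(2mn+h)-e^{-i\langle\theta,h\rangle}\,C_X(2mn). \tag{4}$$

**Lemma 1.** *For all $u,h\in\mathbb R^2$,*

$$S_{\mathcal T_uX}=S_X\quad\text{and}\quad\|\Delta_hX\|_2\le\alpha(\kappa h)\,S_X,\qquad\text{where }\alpha(\tau):=\tfrac12\|\tau\|_1. \tag{5}$$

*Proof.* See Appendix A.1. ∎

By (3) and the reverse triangle inequality, we have at every pixel

$$\bigl|U^{\mathrm{mod}}(\mathcal T_uX)-U^{\mathrm{mod}}X\bigr|\le|\Delta_{-u}X|. \tag{6}$$

Lemma 1 thus contains the stability of $\mathbb C$Mod, which is Theorem 1 of LPPA.

## 3 Comparing $\mathbb R$Max with $\mathbb C$Mod

### 3.1 A Pointwise Bracketing

On a pure wave taking the value $z\in\mathbb C$ at the center of the window, max pooling falls short of the modulus by

$$Q(z):=|z|-\max_{p\in P}\operatorname{Re}\bigl(e^{-im\langle\theta,p\rangle}z\bigr)\ge0.$$

For each $n$, let $p_n\in P$ maximize $\operatorname{Re}C_X(2mn+mp)$, and let $p'_n\in P$ maximize $\operatorname{Re}\bigl(e^{-im\langle\theta,p\rangle}C_X(2mn)\bigr)$. Ties may be broken in any way. The *phase error* and the *envelope error* are the nonnegative sequences

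$$D_X[n]:=Q\bigl(C_X(2mn)\bigr),\qquad E_X[n]:=\max_{p\in\{p_n,\,p'_n\}}\bigl|\Delta_{mp}X[n]\bigr|.$$

**Lemma 2.** *At every pixel,*

$$-D_X-E_X\;\le\;U^{\max}X-U^{\mathrm{mod}}X\;\le\;E_X.$$

*Proof.* Put $z:=C_X(2mn)$, so that $U^{\mathrm{mod}}X[n]=|z|$. By (3) and (4), $U^{\max}X[n]$ is the maximum over $p\in P$ of

$$\operatorname{Re}\bigl(e^{-im\langle\theta,p\rangle}z\bigr)+\operatorname{Re}\Delta_{mp}X[n].$$

At $p=p_n$, where the maximum is attained, this is at most $|z|+E_X[n]$. At $p=p'_n$, it is at least $|z|-Q(z)-E_X[n]$. ∎

LPPA control the envelope error through the following postulate on input images.

**Hypothesis 1.** There is $h_0\in\mathbb R^2$ with $\|h_0\|_2=\sqrt2\,qm$ and $\|E_X\|_2\le\|\Delta_{h_0}X\|_2$.

Since $\|h_0\|_1\le\sqrt2\,\|h_0\|_2=2qm$, Lemma 1 turns this hypothesis into

$$\|E_X\|_2\le\beta\,S_X,\qquad\text{where }\beta:=qm\kappa. \tag{7}$$

### 3.2 Probabilistic Setting

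Let $X$ now be random, with $0<S_X<\infty$ almost surely. We write the response in polar form,

$$C_X(x)=M_X(x)\,Z_X(x),\qquad M_X(x)\ge0,\quad|Z_X(x)|=1. \tag{8}$$

At zeros of $C_X$, the phase may follow any convention under which the next two hypotheses hold.

**Hypothesis 2.** Each phase $Z_X(x)$, $x\in\mathbb R^2$, has the uniform law on the unit circle.

**Hypothesis 3.** Each phase $Z_X(x)$ is independent of every finite vector of magnitudes $\bigl(M_X(y_1),\dots,M_X(y_k)\bigr)$.

**Remark 1.** These are Hypotheses 1–3 of LPPA. Their sampling interval $s$ only rescales $x$, so we take $s=1$. Their function $F_X*\overline\Psi_W$ is then $C_X$, and their low-frequency function is $F_0(x)=e^{i\langle\theta,x\rangle}C_X(x)$. In particular, $|F_0(2mn+h)-F_0(2mn)|=|\Delta_hX[n]|$.

### 3.3 Expected Phase Error

The points $e^{im\langle\theta,p\rangle}$, $p\in P$, cut the unit circle into arcs of lengths $\delta_j\ge0$, with $\sum_j\delta_j=2\pi$. Repeated points give arcs of length zero. Define

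$$\gamma:=\Biggl(\frac32+\frac1{4\pi}\sum_j\Bigl(\sin\delta_j-8\sin\frac{\delta_j}2\Bigr)\Biggr)^{1/2}. \tag{9}$$

In the notation of LPPA, $\beta=\beta_q(m\kappa)$ and $\gamma=\gamma_q(m\theta)$.

**Lemma 3.** *Under Hypotheses 2 and 3, for every $u\in\mathbb R^2$,*

$$\mathbb E\bigl[\|D_{\mathcal T_uX}\|_2^2\,/\,S_X^2\bigr]=\gamma^2.$$

*Proof.* See Appendix A.2. ∎

## 4 Stability of $\mathbb R$Max Outputs

We can now prove (1), in a slightly stronger form.

**Theorem 1 (Shift invariance of $\mathbb R$Max).** *Let $W$ satisfy (2), let $u\in\mathbb R^2$, and let $X$ be a random image satisfying Hypotheses 2 and 3. Assume that Hypothesis 1 holds almost surely for the inputs $X$ and $\mathcal T_uX$. Then*

$$R_{X,u}:=\frac{\|U^{\max}(\mathcal T_uX)-U^{\max}X\|_2}{\|U^{\mathrm{mod}}X\|_2}$$

*satisfies*

$$\mathbb E[R_{X,u}]\le\mathbb E\bigl[R_{X,u}^2\bigr]^{1/2}\le\alpha(\kappa u)+2\beta+\sqrt2\,\gamma. \tag{10}$$

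*Proof.* Let $Y:=\mathcal T_uX$. We apply the upper bound of Lemma 2 to one image and the lower bound to the other, in both orders. Together with (6), this gives at every pixel

$$|U^{\max}Y-U^{\max}X|\le|\Delta_{-u}X|+E_X+E_Y+\max(D_X,D_Y).$$

Take $l^2$-norms and divide by $S_X=S_Y$. By (5), (7) and the inequality $\max(D_X,D_Y)^2\le D_X^2+D_Y^2$,

$$R_{X,u}\le\alpha(\kappa u)+2\beta+\Biggl(\frac{\|D_X\|_2^2+\|D_Y\|_2^2}{S_X^2}\Biggr)^{1/2}.$$

Lemma 3, with the shifts $0$ and $u$, shows that the last term has second moment $2\gamma^2$. Minkowski's inequality gives the second inequality in (10), and Cauchy–Schwarz gives the first. ∎

**Remark 2.** LPPA postulate Hypothesis 1 for a generic input image. Their proof of (1) applies their Theorem 2, and hence this hypothesis, to both $X$ and $\mathcal T_uX$. We require it for the same two images, and have made this explicit in the statement. Section 5 covers the case where it is unavailable for one or both of them.

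**Remark 3.** Theorem 2 of LPPA also follows. Lemma 2 gives $|U^{\max}X-U^{\mathrm{mod}}X|\le D_X+E_X$. Hence, by (7), Lemma 3 and Minkowski's inequality,

$$\mathbb E\bigl[\|U^{\max}X-U^{\mathrm{mod}}X\|_2^2/S_X^2\bigr]\le(\beta+\gamma)^2.$$

**Remark 4.** In the multichannel setting of LPPA, the channels $X_k$ are filtered by real multiples $\mu_kW$ of one kernel and then summed. Theorem 1 applies to the single image $\sum_k\mu_kX_k$ and yields their Corollary 4, with the same improved constant.

## 5 A Bound Without Hypothesis 1

Hypothesis 1 entered the proof only through (7). A slightly weaker estimate holds for every image. It follows from a classical Taylor expansion argument for nonharmonic Fourier series (Duffin and Eachus, 1942; see Bass and Gröchenig, 2012, Appendix A, for a multivariate version).

**Proposition 1.** *Under (2) alone, $\|E_X\|_2\le(e^\beta-1)\,S_X$.*

*Proof.* See Appendix A.3. ∎

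Using this estimate in place of (7) changes one term $\beta$ in (10) into $e^\beta-1=\beta+O(\beta^2)$. Doing so for both images gives the following result.

**Corollary 1.** *Under (2) and Hypotheses 2 and 3, for every $u\in\mathbb R^2$,*

$$\mathbb E[R_{X,u}]\le\alpha(\kappa u)+2(e^\beta-1)+\sqrt2\,\gamma.$$

In particular, (1) holds without Hypothesis 1 whenever $2(e^\beta-1-\beta)\le(2-\sqrt2)\,\gamma$.

## 6 Conclusion

The shift invariance bound for max pooling reduces to one pointwise inequality. Its envelope terms are handled by Parseval's identity together with Hypothesis 1, and its phase term by an average over the circle. Keeping track of the sign of the phase error improves the constant at no extra cost. We leave open whether (1), with its exact constants, holds without Hypothesis 1 for all parameter values.

## A Appendix – Proofs

### A.1 Proof of Lemma 1

By (2), $B$ lies in a square of side $\pi/m$. The functions $\xi\mapsto e^{-i\langle\xi,2mn\rangle}$, $n\in\mathbb Z^2$, form the Fourier basis of that square. For any $\varphi\in L^1(B)$, extended by zero, Parseval's identity therefore reads

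$$\sum_{n\in\mathbb Z^2}\Bigl|\int_B\varphi(\xi)\,e^{-i\langle\xi,2mn\rangle}\,d\xi\Bigr|^2=\frac{\pi^2}{m^2}\int_B|\varphi(\xi)|^2\,d\xi, \tag{11}$$

with both sides infinite if $\varphi\notin L^2(B)$.

Taking $\varphi=a_X$ gives $S_X=\frac\pi m\|a_X\|_{L^2}$. Since $|a_{\mathcal T_uX}|=|a_X|$, we get $S_{\mathcal T_uX}=S_X$.

Taking $\varphi=\bigl(e^{-i\langle\xi,h\rangle}-e^{-i\langle\theta,h\rangle}\bigr)a_X$ makes the left side of (11) equal to $\|\Delta_hX\|_2^2$. The second claim follows because, for $\xi\in B$,

$$\bigl|e^{-i\langle\xi,h\rangle}-e^{-i\langle\theta,h\rangle}\bigr|\le|\langle\xi-\theta,h\rangle|\le\tfrac\kappa2\|h\|_1=\alpha(\kappa h).\qquad∎$$

### A.2 Proof of Lemma 3

Put $y_n:=2mn-u$. We have $Q(tz)=tQ(z)$ for $t\ge0$, and $S_X^2=S_{\mathcal T_uX}^2=\sum_kM_X(y_k)^2$ by Lemma 1. Hence (3) and (8) give

$$\frac{\|D_{\mathcal T_uX}\|_2^2}{S_X^2}=\sum_n w_n\,Q\bigl(Z_X(y_n)\bigr)^2,\qquad w_n:=\frac{M_X(y_n)^2}{\sum_kM_X(y_k)^2}.$$

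The weights $w_n$ are nonnegative, sum to $1$, and depend only on the magnitudes. By Hypothesis 3, $Z_X(y_n)$ is independent of every finite family of magnitudes, hence of the $\sigma$-algebra they all generate, hence of $w_n$. By Tonelli's theorem and Hypothesis 2, the expectation of the sum is therefore

$$\sum_n\mathbb E[w_n]\;\mathbb E\bigl[Q(Z_X(y_n))^2\bigr]=\frac1{2\pi}\int_0^{2\pi}Q(e^{i\eta})^2\,d\eta.$$

For $|z|=1$, we have $Q(z)=1-\cos t$, where $t$ is the angular distance from $z$ to the nearest point $e^{im\langle\theta,p\rangle}$. Along an arc of length $\delta_j$, this distance runs at unit speed from $0$ to $\delta_j/2$ and back. Since $(1-\cos t)^2=\frac32-2\cos t+\frac12\cos2t$, the expectation equals

$$\frac1\pi\sum_j\int_0^{\delta_j/2}(1-\cos t)^2\,dt=\frac1\pi\sum_j\Bigl(\frac{3\delta_j}4-2\sin\frac{\delta_j}2+\frac{\sin\delta_j}4\Bigr)=\gamma^2.\qquad∎$$

### A.3 Proof of Proposition 1

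We use multi-index notation, with $k\in\mathbb N^2$. Uniformly for $\xi\in B$,

$$e^{-i\langle\xi,h\rangle}-e^{-i\langle\theta,h\rangle}=e^{-i\langle\theta,h\rangle}\sum_{k\ne0}\frac{(-i)^{|k|}\,h^k}{k!}\,(\xi-\theta)^k.$$

Multiply by $a_X(\xi)\,e^{-i\langle\xi,2mn\rangle}$ and integrate over $B$. Every $h\in mP$ satisfies $|h^k|\le(qm)^{|k|}$, so

$$E_X[n]\le\sum_{k\ne0}\frac{(qm)^{|k|}}{k!}\,\bigl|V_k[n]\bigr|,\qquad V_k[n]:=\int_B(\xi-\theta)^k\,a_X(\xi)\,e^{-i\langle\xi,2mn\rangle}\,d\xi.$$

By (11), $\|V_k\|_2\le(\kappa/2)^{|k|}S_X$. The triangle inequality in $l^2(\mathbb Z^2)$ then yields

$$\|E_X\|_2\le S_X\sum_{k\ne0}\frac{(\beta/2)^{|k|}}{k!}=(e^\beta-1)\,S_X.\qquad∎$$
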